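# A Global Bound and Exact Maxima for the Angular Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angular energy of $N$ distinct points is the sum of the cosines of all angles in all triangles they form. Zhao recently exceeded Mouchet's conjectured eight-point value in $\mathbb R^3$, leaving open how much larger the energy can be. We prove an upper bound for arbitrary configurations of $N\ge d+1$ points in $\mathbb R^d$, for every $d\ge3$. The main step shows that the Levenshtein-type bound for sums of distances on a sphere remains valid when only the mean square radius is prescribed. Equality holds exactly for similar copies of sharp spherical codes, such as the icosahedron, the $E_8$ roots and the Leech minimal vectors. A second certificate proves that the 600-cell is optimal. By a separate argument we find the unique maximizing shape for $d+2$ points in every dimension $d\ge2$; for odd $d$ it does not lie on a sphere. Our bound shows that Zhao's value can be raised by less than $0.08\%$. It does not determine the exact eight-point maximum.

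## 1 Introduction and scope

For distinct points $x_1,\dots,x_N\in\mathbb R^d$, put
$$
u_{ij}=\frac{x_j-x_i}{\|x_j-x_i\|},\qquad
F_N(x)=\sum_{i=1}^N\ \sum_{\substack{j<k\\ j,k\ne i}}\langle u_{ij},u_{ik}\rangle .
$$
Mouchet [12] showed that upper bounds on $F_N$ give lower bounds on the ground-state energy of attractive Coulombian particles. He conjectured the maxima for five, six and eight points in $\mathbb R^3$; see also [8, Problem 4]. Zhao [13] disproved the eight-point conjecture by optimizing over square antiprisms, reaching $79.50108\ldots$. Limiting any further improvement requires a bound over all configurations.

Much is known about sums of distances when the points are confined to a sphere. Cohn and Kumar [4] proved that sharp codes and the 600-cell are optimal there. Boyvalenkov, Dragnev, Hardin, Saff and Stoyanova [2] combined the Delsarte–Yudin method with Levenshtein's quadrature to obtain a bound for every $N$; see also [1]. Kryvonos, Liehr and Taylor [10] settled the spherical eight-point problem with computer assistance. For logarithmic energy, Dragnev and Musin [6] settled the case of $d+2$ points on a sphere.

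Without the spherical constraint, the corresponding problem arises in multidimensional scaling [5]. Buja, Logan, Reeds and Shepp [3] solved its version for probability measures, where the uniform measure on a sphere is optimal if $d\ge3$. Finite maximizers need not be spherical, as Theorem 1.3 shows. We prove that the spherical bound of [2] nevertheless applies to them.

### 1.1 The bound and the extremal configurations

Let $\sigma_d$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{(d-3)/2}$. Set
$$
D(2j-1)=2\binom{d+j-2}{d-1},\qquad D(2j)=\binom{d+j-1}{d-1}+\binom{d+j-2}{d-1}.
$$
Given $N\ge d+1$, choose $n\ge1$ with $D(n)<N\le D(n+1)$, and put $l=\lceil (n+1)/2\rceil$. Levenshtein's quadrature [2, Section 2.4] has nodes $-1\le\alpha_1<\dots<\alpha_l<1$ and weights $\rho_j>0$ such that
$$
\int f\,d\sigma_d=\frac{f(1)}N+\sum_{j=1}^l\rho_jf(\alpha_j)\qquad(\deg f\le n).\tag{1}
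$$
Here $\alpha_1=-1$ exactly when $n$ is even. Define
$$
\Lambda=\Lambda(d,N)=N\sum_{j=1}^l\rho_j\sqrt{2-2\alpha_j}.
$$
A finite subset of $S^{d-1}$ is a *sharp code* if, for some $m$, it has $m$ inner products between distinct points and is a spherical $(2m-1)$-design.

**Theorem 1.1 (Global bound).** *Let $d\ge3$ and $N\ge d+1$. All $w_1,\dots,w_N\in\mathbb R^d$ satisfy*
$$
\sum_{i\ne j}\|w_i-w_j\|\le\Lambda\Big(N\sum_i\|w_i\|^2\Big)^{1/2}.\tag{2}
$$
*Every configuration of $N$ distinct points in $\mathbb R^d$ satisfies*
$$
F_N\le\frac{N\Lambda^2}{8}-\binom N2,\tag{3}
$$
*with equality if and only if it is similar to a sharp code in $S^{d-1}$.*

In $\mathbb R^3$ this gives
$$
\sup F_8\le\frac{852+1024\sqrt3}{33}<79.5643,\qquad
\max F_{12}=90+60\sqrt5+12\sqrt{25+10\sqrt5}.\tag{4}
$$
In the plane, sharp codes need not be maximizers (Section 4.3).

**Theorem 1.2 (The 600-cell).** *Up to similarity and relabelling, the vertex set of the regular 600-cell is the unique maximizer of $F_{120}$ in $\mathbb R^4$.*

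**Theorem 1.3 (Complete solution for $d+2$ points).** *Let $d\ge2$, $N=d+2$, $a=\lfloor N/2\rfloor$ and $b=\lceil N/2\rceil$. Let $q$ be the unique root in $(0,1)$ of*
$$
\frac{a(a-1)}{(a-q)^2}+\frac{b(b-1)}{(b-q)^2}=2.\tag{5}
$$
*Then, in $\mathbb R^d$,*
$$
\max F_N=\frac32\binom N3-\frac{ab}{4}\,q(1-q)\Big(\frac1{a-q}+\frac1{b-q}\Big).
$$
*The maximizer is unique up to similarity and relabelling. It consists of two concentric regular simplices in orthogonal subspaces, with $a$ and $b$ vertices and edge lengths $a/(a-q)$ and $b/(b-q)$. It lies on a sphere if and only if $d$ is even.*

## 2 Reducing the angular sum to a distance problem

For points $w_i\in\mathbb R^d$, not necessarily distinct, define
$$
E(w)=\sum_{i<j}\big(1-\|w_i-w_j\|\big)^2 .
$$
This function attains its minimum, since it is coercive modulo translations. The next lemma combines the vertex-sum identity of [13] with the Guttman transform of multidimensional scaling [7, 11].

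**Lemma 2.1 (Least-squares form).** *Let $N\ge3$. Every configuration of distinct points satisfies*
$$
F_N\le\frac32\binom N3-\frac N2\min E.\tag{6}
$$
*Suppose every minimizer of $E$ consists of distinct points, no three collinear. Then equality holds exactly for the configurations similar to a minimizer of $E$.*

*Proof.* Put $v_i=\sum_{j\ne i}u_{ij}$. Then $\sum_i v_i=0$, and expanding the squares gives $\sum_i\|v_i\|^2=2F_N(x)+N(N-1)$. If $\sum_i z_i=0$, then
$$
\sum_{i<j}\|u_{ij}-(z_j-z_i)\|^2=\binom N2+2\sum_i\langle v_i,z_i\rangle+N\sum_i\|z_i\|^2 .
$$
The left side is translation invariant, so its minimum over all $z$ is attained at $w=-v/N$. It is always at least $E(z)$, and it equals $E(x)$ at $z=x$. Evaluating the minimum gives
$$
E(w)\le\frac2N\Big(\frac32\binom N3-F_N(x)\Big)\le E(x).
$$
The first inequality proves (6). The second shows that a minimizer of $E$ with distinct points gives equality.

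Conversely, suppose $x$ gives equality. Then $w$ minimizes $E$, and each $w_j-w_i$ is a positive multiple of $u_{ij}$. Write $x_j-x_i=\gamma_{ij}(w_j-w_i)$. Summing around a triangle of $w$, which is nondegenerate, shows that its three factors agree. Hence all $\gamma_{ij}$ agree, and $x$ is similar to $w$. ∎

**Lemma 2.2 (From distances to angles).** *Suppose (2) holds for all $w$ with a constant $L>0$ in place of $\Lambda$. Let $\mathcal C$ be the possibly empty set of equality cases with $\sum\|w_i\|^2=N$, and suppose each consists of distinct unit vectors. Then $F_N\le NL^2/8-\binom N2$, with equality exactly for configurations similar to a member of $\mathcal C$.*

*Proof.* Members of $\mathcal C$ are centered, since otherwise centering would violate the assumed inequality. For centered $w$, put $T=(N\sum\|w_i\|^2)^{1/2}$. Then
$$
E(w)=\binom N2-\sum_{i\ne j}\|w_i-w_j\|+T^2\ge\binom N2-LT+T^2\ge\binom N2-\frac{L^2}4 .
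$$
Equality holds exactly for members of $\mathcal C$ dilated by $L/(2N)$. Three distinct points of a sphere are never collinear, so Lemma 2.1 gives both assertions. ∎

## 3 Removing the spherical constraint

Throughout this section $d\ge3$. We use positive semidefinite kernels that depend on the radii as well as the directions. Numerically constructed kernels of this general kind were used in [9] for a planar logarithmic problem.

### 3.1 Separating radii from directions

Put $\tau(t)=(1+t)/2$, and write
$$
1-\sqrt{1-z}=\sum_{k\ge1}c_kz^k,\qquad c_k>0,\quad c_1=\tfrac12,\quad \sum_k c_k=1 .
$$
For $r,r'\ge0$ define
$$
K_k(r,r')=\frac{(4rr')^k}{(r+r')^{2k-1}}
=\frac{4^k}{(2k-2)!}\int_0^\infty \big(r^ke^{-sr}\big)\big(r'^ke^{-sr'}\big)s^{2k-2}\,ds,
$$
with $K_k(0,0)=0$. The integral shows that $K_k$ is a positive semidefinite kernel. Also $0\le K_k(r,r')\le r+r'$ and $K_k(r,r)=2r$.

If $\theta,\theta'$ are unit vectors with inner product $t$, then $\|r\theta-r'\theta'\|^2=(r+r')^2-4rr'\tau(t)$. Consequently
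$$
\|r\theta-r'\theta'\|=r+r'-\sum_{k\ge1}c_kK_k(r,r')\,\tau(t)^k.\tag{7}
$$

Call a sequence of polynomials $(h_k)_{k\ge1}$ a *certificate* if:

- $h_1=\tau$, and $h_k\le\tau^k$ on $[-1,1]$ for every $k$;
- all Gegenbauer coefficients of $h_k$ for $S^{d-1}$ are nonnegative, including the constant coefficient $m_k=\int h_k\,d\sigma_d$.

Then $|h_k|\le h_k(1)\le1$, so the series below converge absolutely. By the addition formula, $h_k(\langle\theta,\theta'\rangle)-m_k$ is a positive semidefinite kernel on the sphere. Define
$$
p=2-2\sum_kc_kh_k,\qquad \mu=\int p\,d\sigma_d,\qquad L=N\mu-p(1),\qquad \delta=N(3\mu-4)-p(1).
$$
We have $p(t)\ge g(t):=\sqrt{2-2t}$. Keeping only the term $k=1$ shows that $p(1)\le1$.

A beta integral gives
$$
\int\tau^k\,d\sigma_d=\prod_{j=0}^{k-1}\frac{d-1+2j}{2d-2+2j}.\tag{8}
$$
This is nonincreasing in $d$ and equals $1/(k+1)$ for $d=3$. Thus $m_1=1/2$ and $0\le m_k\le 1/(k+1)$.

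### 3.2 The transfer inequality

**Lemma 3.1 (One-variable estimate).** *Put $A=\sum_kc_km_k=1-\mu/2$. For all $r\ge0$,*
$$
\sum_kc_km_kK_k(r,1)\ge A\,r(3-r).
$$

*Proof.* First let $0\le r\le1$. For $k\ge2$,
$$
r(3-r)-K_k(r,1)\ge r(3-r)-\frac{16r^2}{(1+r)^3}=\frac{r(1-r)^3(3+r)}{(1+r)^3}\ge0 .
$$
Since $m_1=1/2$ and $m_k\le1/(k+1)$, it follows that
$$
\sum_kc_km_k\big(K_k(r,1)-r(3-r)\big)\ge\sum_k\frac{c_k}{k+1}\big(K_k(r,1)-r(3-r)\big).
$$
The right side vanishes, because $\sum_k c_k/(k+1)=1/3$ and
$$
\sum_k\frac{c_kK_k(r,1)}{k+1}=1+r-\int_0^1\sqrt{(1+r)^2-4rz}\,dz=\frac{r(3-r)}3 .
$$
For $r>1$, use $K_k(r,1)=rK_k(1/r,1)$. The first case gives the lower bound $A(3-1/r)$, and
$$
3-\frac1r-r(3-r)=\frac{(r-1)^3}{r}\ge0.\qquad∎
$$

**Proposition 3.2 (Transfer to arbitrary radii).** *For every certificate and all $w_1,\dots,w_N\in\mathbb R^d$, with $r_i=\|w_i\|$,*
$$
\sum_{i\ne j}\|w_i-w_j\|\le\frac L2\sum_i(1+r_i^2)-\frac\delta2\sum_i(r_i-1)^2.\tag{9}
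$$
*If $\delta>0$, then (2) holds with $L$ in place of $\Lambda$. In that case, equality with $\sum r_i^2=N$ forces all $r_i=1$. It also forces the inner products $t_{ij}=\langle w_i,w_j\rangle$ to satisfy, for every $k$,*
$$
h_k(t_{ij})=\tau(t_{ij})^k\quad(i\ne j),\qquad \sum_{i,j}h_k(t_{ij})=N^2m_k.\tag{10}
$$

*Proof.* Write $w_i=r_i\theta_i$ with unit vectors $\theta_i$, and put $t_{ij}=\langle\theta_i,\theta_j\rangle$. By (7),
$$
\|w_i-w_j\|\le P_{ij}:=r_i+r_j-\sum_kc_kK_k(r_i,r_j)h_k(t_{ij}),\qquad P_{ii}=r_i\,p(1).
$$
For each $k$,
$$
\sum_{i,j}K_k(r_i,r_j)h_k(t_{ij})\ge m_k\sum_{i,j}K_k(r_i,r_j)\ge m_k\Big(2N\sum_iK_k(r_i,1)-2N^2\Big).
$$
The first step is the Schur product theorem. The second tests $K_k$ with weight $1$ at each $r_i$ and weight $-N$ at $1$. Lemma 3.1 now gives
$$
\sum_{i,j}P_{ij}\le N\sum_i\big(2r_i+2A(r_i^2-3r_i+1)\big)
=\frac N2\sum_i\big(\mu(1+r_i^2)-(3\mu-4)(r_i-1)^2\big).
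$$
Subtract the diagonal terms, using $2r=(1+r^2)-(r-1)^2$. This proves (9).

If $\delta>0$, rescale so that $\sum r_i^2=N$. The right side of (9) is then at most $NL$, with equality only when all $r_i=1$. In that case every $K_k(r_i,r_j)$ equals $2$. Since every $c_k$ is positive, equality in the preceding estimates gives (10). ∎

## 4 Certificates for every number of points

### 4.1 Hermite interpolation and the sign of $\delta$

Let $d\ge3$ and $N\ge d+1$. Let $h_k$ be the polynomial of degree at most $n$ that matches the value of $\tau^k$ at every node of (1), and its derivative at every node other than $-1$.

We use the following result [2, Theorem 3.1]. If a function and all its derivatives are nonnegative on $[-1,1]$, then its interpolant of this form lies below it and has nonnegative Gegenbauer coefficients in positive degrees.

In particular $h_k(1)\ge m_k$. By (1), $m_k\ge h_k(1)/N\ge m_k/N$, so $m_k\ge0$. Also $h_k=\tau^k$ for $k\le n$. Hence $(h_k)$ is a certificate.

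The series $g=2-2\sum c_k\tau^k$ can be differentiated termwise on $[-1,1)$. Therefore $p$ is the corresponding interpolant of $g$, and (1) gives $L=\Lambda$.

Let $\omega$ be the monic polynomial of degree $n+1$ with a double zero at each interior node and, for even $n$, a simple zero at $-1$. Then $\tau^{n+1}-h_{n+1}=2^{-n-1}\omega$, so
$$
\Delta:=p-g=2\sum_kc_k(\tau^k-h_k)\ge2^{-n}c_{n+1}\,\omega\ge0 .
$$
Thus $\Delta(-1)>0$ for odd $n$. For even $n$ we have $\Delta(-1)=0$ and $\Delta'(-1)>0$.

**Lemma 4.1 (Sign of the radial coefficient).** *This certificate has $\delta>0$.*

*Proof.* Put $\eta=p(1)/N$, $\varepsilon=\int\Delta\,d\sigma_d$ and $U_d=\int g\,d\sigma_d$. We must show that
$$
\eta-3\varepsilon<3U_d-4.\tag{11}
$$
Since $g+2(1-t)g'=0$, the polynomial $G=p+2(1-t)p'$ equals $\Delta+2(1-t)\Delta'$ on $[-1,1)$. It has degree at most $n$, vanishes at the interior nodes, and satisfies $G(1)=p(1)$. For even $n$, we also have $G(-1)=4\Delta'(-1)>0$. By (1),
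$$
\eta\le\int G\,d\sigma_d,\quad\text{with strict inequality for even }n.
$$

For $d=3$, integration by parts gives $\int G\,d\sigma_3=3\varepsilon-2\Delta(-1)$. Hence $\eta<3\varepsilon$ for both parities of $n$. As $U_3=4/3$, this is (11).

For $d\ge4$ the boundary terms vanish, and
$$
\int G\,d\sigma_d=\int\Big(d-(d-3)\frac{1-t}{1+t}\Big)\Delta\,d\sigma_d\le d\,\varepsilon .
$$
Using also $\eta\le1/N\le1/(d+1)$, we obtain
$$
\eta-3\varepsilon\le\Big(1-\frac3d\Big)\eta\le\frac{d-3}{d(d+1)}\le\frac1{14}.
$$
The last step is $(d-6)(d-7)\ge0$, valid for integer $d$. By (8), $U_d$ is nondecreasing in $d$, and $U_4=64/(15\pi)$. Since $\pi<22/7$,
$$
3U_d-4\ge\frac{64}{5\pi}-4>\frac1{14}\qquad(d\ge4).\tag{12}
$$
This proves (11). ∎

*Proof of Theorem 1.1.* Proposition 3.2 and Lemma 4.1 give (2). By Lemma 2.2, it remains to identify its equality cases with $\sum\|w_i\|^2=N$.

Such a configuration consists of unit vectors and satisfies (10). Taking $k=n+1$ shows that every $t_{ij}$ with $i\ne j$ is a node. In particular the points are distinct. Taking $k\le n$ shows that $\sum_{i,j}f(t_{ij})=N^2\int f\,d\sigma_d$ whenever $\deg f\le n$. The points therefore form an $n$-design.

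If $n=2l-1$, this is a sharp code. If $n=2l-2$, put $f(t)=\prod_{j\ge2}(t-\alpha_j)$. The design property and (1) give, for each $i$,
$$
\sum_{j\ne i}f(t_{ij})=N\rho_1f(-1)\ne0 .
$$
So every point has its antipode in the configuration. All odd moments then vanish, the strength rises to $2l-1$, and the code is again sharp.

Conversely, the inner products of a sharp code, with their frequencies, form the quadrature (1) [2, Remark 3.3]. Such a code gives equality in (2). ∎

### 4.2 The 600-cell

*Proof of Theorem 1.2.* Let $d=4$ and $N=120$, and let $t^*_{ij}$ be the inner products of the 600-cell on $S^3$. For each $k$, Cohn and Kumar [4, Section 7] give a polynomial $h_k\le\tau^k$, with nonnegative Gegenbauer coefficients in positive degrees, such that
$$
N^2m_k-Nh_k(1)=\sum_{i\ne j}\tau(t^*_{ij})^k.\tag{13}
$$
We may take $h_1=\tau$, because the 600-cell is centered. Equation (13) gives $Nm_k\ge h_k(1)\ge m_k$, so $m_k\ge0$ and we have a certificate.

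Summing (13) with weights $c_k$ shows that $NL=\sum_{i\ne j}g(t^*_{ij})$. By (12), $\delta>120/14-1>0$. Proposition 3.2 therefore applies, and the 600-cell gives equality.

Any normalized equality case lies on $S^3$. Its points are distinct by (10), since $h_k(1)\le N/(k+1)<1$ for large $k$. The 600-cell is the unique spherical minimizer for every strictly completely monotonic function of squared distance [4, Theorem 1.2]. Apply this to $u\mapsto3-\sqrt u$, and conclude by Lemma 2.2. ∎

### 4.3 Failure in the plane

The regular octagon is a sharp code in $S^1$. For it,
$$
\sum_i\|v_i\|^2=8\cot^2(\pi/16)<8(5.028)^2<202.3 .
$$
A regular heptagon together with its center gives
$$
\sum_i\|v_i\|^2=7\big(1+\cot(\pi/14)\big)^2>7(5.381)^2>202.6 .
$$
The second configuration has larger $F_8$, so Theorem 1.1 does not extend to $d=2$.

## 5 Complete optimization for $d+2$ points

Let $d\ge2$ and $N=d+2$. Put $\kappa=3-2\sqrt2=(\sqrt2-1)^2$.

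### 5.1 Reduction to the affine dependence

Let $H=\{y\in\mathbb R^N:\sum y_i=0\}$. Call $y\in H$ *admissible* if $y_iy_j<1$ for all $i\ne j$. For such $y$, set
$$
\ell_{ij}=\frac1{1-y_iy_j},\qquad W(y)=\sum_{i<j}(\ell_{ij}-1).
$$
If real numbers $z_{ij}$ satisfy $\sum_{i<j}y_iy_jz_{ij}^2=0$, then expansion gives
$$
\sum_{i<j}(1-z_{ij})^2=-W(y)+\sum_{i<j}\frac{(z_{ij}-\ell_{ij})^2}{\ell_{ij}}.\tag{14}
$$

For a unit vector $\lambda\in H$, let $J(\lambda)$ be the infimum of $W(\sqrt s\lambda)$ over admissible multiples with $s\ge0$. For each $s$, this expression is continuous on an open set of $\lambda$. Hence $J$ is upper semicontinuous and attains a maximum $J_*$.

Any $d+2$ points $w_i\in\mathbb R^d$ satisfy $\sum\lambda_iw_i=0$ for some unit $\lambda\in H$. Then $\sum_{i<j}\lambda_i\lambda_j\|w_i-w_j\|^2=0$, and (14) gives
$$
E(w)\ge-J(\lambda)\ge-J_*.\tag{15}
$$

For $y=\sqrt s\,(1,1,-1,-1,0,\dots,0)$, the Cauchy–Schwarz inequality gives
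$$
W(y)=\frac2{1-s}+\frac4{1+s}-6\ge-\kappa .
$$
Thus $J_*\ge-\kappa$.

Fix $\lambda$ with $J(\lambda)=J_*$. Some product $\lambda_i\lambda_j$ with $i\ne j$ is positive. Otherwise $\lambda$ would have only two nonzero entries, and $J(\lambda)$ would be $-1$. The function $s\mapsto W(\sqrt s\lambda)$ therefore tends to $+\infty$ at the right end of its domain. Its second derivative is positive, and its derivative at $0$ is $-1/2$. It has a unique minimizer $s(\lambda)>0$, which varies smoothly with $\lambda$ nearby.

Put $y=\sqrt{s(\lambda)}\,\lambda$. The minimizers on nearby rays form a hypersurface in $H$, transverse to the ray through $y$, on which $W$ is maximal at $y$. So $y$ is a critical point of $W$ on $H$, and the Hessian is nonpositive on a hyperplane. In particular,
$$
\text{the Hessian of }W\text{ at }y\text{ is not positive definite on any plane in }H.\tag{16}
$$

Stationarity along the ray reads $\sum_{i<j} y_iy_j\ell_{ij}^2=0$. Taking $z=\ell$ in (14) gives
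$$
\sum_{i<j}(1-\ell_{ij})^2=-J_*\le\kappa.\tag{17}
$$

### 5.2 The extremal dependence takes two values

**Lemma 5.1 (Exclusion of a third value).** *The coordinates of $y$ take exactly two values.*

*Proof.* They take at least two values, since $y\in H\setminus\{0\}$. Suppose they take at least three. Relabel so that $|y_1|$ is maximal, $y_2$ has the opposite sign, and $y_3$ differs from both. Let $e_1,e_2,e_3$ be the elementary symmetric functions of $y_1,y_2,y_3$.

*Preliminary bounds.* By (17), we have $2-\sqrt2\le\ell_{ij}\le\sqrt2$. For any three distinct pairs, the sum of the numbers $|1-\ell_{ij}|$ is at most $\sqrt{3\kappa}<3/4$. Those three values $\ell_{ij}$ therefore have sum in $(9/4,15/4)$ and product greater than $1/4$.

Since $y_iy_j=(\ell_{ij}-1)/\ell_{ij}$ and $\ell_{ij}^2\ge2\kappa$, we also have $\sum_{i<j}y_i^2y_j^2\le1/2$. Maximality of $|y_1|$ gives $\sum_{j\ge2}y_j^4\le1/2$, and so
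$$
\sum_{j\ge2}y_j^6\le\frac{\sqrt2}4.\tag{18}
$$
The equation $\partial_1W=\partial_2W$, divided by $y_1-y_2$, is
$$
\ell_{12}^2=\sum_{j\ge3}y_j^2\,\ell_{1j}\ell_{2j}(\ell_{1j}+\ell_{2j}).
$$
Multiplying by $y_1^2$ yields
$$
2\kappa\,y_1^2\le\sum_{j\ge3}(\ell_{1j}-1)^2\,\ell_{2j}\Big(1+\frac{\ell_{2j}}{\ell_{1j}}\Big)\le\kappa(2+2\sqrt2).
$$
Because $|y_1+y_2|\le|y_1|$, we conclude that
$$
e_1^2\le y_1^2+3|y_1y_3|\le1+\sqrt2+\frac3{\sqrt2}<5 .
$$

Now keep $e_1$ and $y_4,\dots,y_N$ fixed. As $y_1,y_2,y_3$ are distinct, $(e_2,e_3)$ are local coordinates on the resulting affine plane. Let dots denote derivatives along a straight line in these coordinates, with velocity $(\xi,\zeta)\ne(0,0)$.

*Pairs inside the triple.* We have $\ell_{12}+\ell_{13}+\ell_{23}=2+B/R$, where
$$
R=1-e_2+e_1e_3-e_3^2=\frac1{\ell_{12}\ell_{13}\ell_{23}},\qquad B=1-e_1e_3+2e_3^2 .
$$
The preliminary bounds give $0<R<4$ and $B>0$. Moreover,
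$$
\ddot R=-2\zeta^2,\qquad \ddot B=4\zeta^2,\qquad \dot B^2=(8B-8+e_1^2)\zeta^2 .
$$
The second derivative of $B/R$ is therefore
$$
\frac{2B}{R^3}\Big(\dot R-\frac{R\dot B}{2B}\Big)^2+\Big(\frac{2B}{R^2}+\frac{8-e_1^2}{2BR}\Big)\zeta^2.\tag{19}
$$
By the arithmetic–geometric mean inequality, the last bracket is at least $2\sqrt{(8-e_1^2)/R^3}>\sqrt3/4$.

*Pairs with one index outside the triple.* Put
$$
P(t)=\prod_{i=1}^3(1-ty_i)=1-e_1t+e_2t^2-e_3t^3,\qquad u(t)=\frac{\dot P(t)}{P(t)}=\frac{\xi t^2-\zeta t^3}{P(t)} .
$$
For $j\ge4$ and $t=y_j$, the sum $S=\ell_{1j}+\ell_{2j}+\ell_{3j}$ equals $3-tP'(t)/P(t)$. Since $\ddot P=0$,
$$
\ddot S=t\,(u^2)'=2(S-1)u^2-\frac{2\zeta t^3u}{P}\ge-\frac{\zeta^2t^6}{2(S-1)P^2}.
$$
Here $1/P=\ell_{1j}\ell_{2j}\ell_{3j}\le(S/3)^3$, and $S^6/(S-1)$ increases on $(9/4,15/4)$. Hence
$$
\frac1{2(S-1)P^2}\le\frac{(5/4)^6}{11/2}<1 .
$$
By (18), these pairs contribute at least $-(\sqrt2/4)\zeta^2$ in total.

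Thus $\ddot W>0$ if $\zeta\ne0$. If $\zeta=0$, then $\dot B=0$ and $\dot R=-\xi\ne0$, so the square in (19) again gives $\ddot W>0$. At a critical point, definiteness of the Hessian does not depend on the coordinates. This contradicts (16). ∎

### 5.3 The best split

*Proof of Theorem 1.3.* The left side of (5) increases on $[0,1]$, is below $2$ at $0$, and is above $2$ at $1$. So the root exists and is unique.

By Lemma 5.1, every maximizer of $J$ lies on a ray whose vectors have $a'$ entries $b'\sqrt s$ and $b'$ entries $-a'\sqrt s$, where $a'+b'=N$. Write $sa'b'=z/(N-z)$. Every $z\in(0,1)$ is admissible. The values of $\ell_{ij}$ within the two groups and between them are $(N-z)/N$ times
$$
\frac{a'}{a'-z},\qquad\frac{b'}{b'-z},\qquad1.\tag{20}
$$
Substitution gives
$$
-W=\frac{a'b'}{2N}\,z(1-z)\Big(\frac1{a'-z}+\frac1{b'-z}\Big)
=\frac{z(1-z)(N-2z)}{2N}\cdot\frac{a'b'}{a'b'-z(N-z)}.\tag{21}
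$$
For the balanced split $(a,b)$, the admissible range is $0\le z<a$, and (21) is nonpositive for $z\ge1$. Its maximum is therefore attained in $(0,1)$. The stationarity equation $\sum_{i<j} y_iy_j\ell_{ij}^2=0$ is exactly (5), so the maximum occurs at $z=q$.

At $z=q$, expression (21) strictly decreases as $a'b'$ increases. Every other split thus has a strictly smaller value of $J$. Hence $-J_*$ is (21) evaluated at $(a,b,q)$.

A regular simplex with $a$ vertices and edge length $a/(a-q)$ has squared circumradius $a(a-1)/(2(a-q)^2)$. By (5), the squared circumradii of the two simplices in the theorem sum to $1$. Placed orthogonally in $\mathbb R^{a-1}\oplus\mathbb R^{b-1}=\mathbb R^d$, they realize the distances (20). After dilation by $(N-q)/N$ they have $E=-J_*$, by (17).

Conversely, suppose $E(w)=-J_*$. By (15), the affine dependence of $w$ maximizes $J$, and (14) forces $\|w_i-w_j\|=\ell_{ij}$. The minimizer of $E$ is therefore unique up to congruence and relabelling. Its largest distance is less than twice its smallest, so no three points are collinear. Lemma 2.1 gives the stated maximum and uniqueness.

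Finally, a sphere through all the points must be centered at the common center of the simplices. By (5), the two circumradii agree exactly when
$$
q=\frac1{1+\sqrt{1-1/a}}=\frac1{1+\sqrt{1-1/b}},
$$
which holds if and only if $a=b$. ∎

## 6 Explicit values and numerical size

For $d=3$ and $N=8$ we have $n=3$. By (1), the weights $8\rho_j$ at the two nodes have moments $7,-1,5/3,-1$ in degrees $0$ to $3$. The nodes are therefore the zeros of $6t^2+3t-1$. The numbers $s_j=\sqrt{2-2\alpha_j}$ satisfy $s_1^2+s_2^2=5$ and $s_1s_2=4/\sqrt3$. Since $s_j=(s_j^2+s_1s_2)/(s_1+s_2)$,
$$
\Lambda^2=\frac{(16+28/\sqrt3)^2}{5+8/\sqrt3}=\frac{1776+1024\sqrt3}{33}.
$$
This proves the first part of (4). Together with the antiprism of [13], it gives
$$
79.50108<\sup F_8<79.5643 .
$$

Table 1 lists some exact cases of Theorems 1.1 and 1.2. In each row, $L$ is the sum of the distances from one point to all others on the unit sphere, and $\max F_N=NL^2/8-\binom N2$. The icosahedron gives the second part of (4). Further sharp codes are listed in [4].

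**Table 1.** Global maximizers of the angular energy.

| $d$ | $N$ | Configuration | $L$ |
|---|---|---|---|
| $d\ge3$ | $2d$ | cross-polytope | $2+2(d-1)\sqrt2$ |
| $3$ | $12$ | icosahedron | $2+2\sqrt{25+10\sqrt5}$ |
| $4$ | $120$ | 600-cell | $22+30\sqrt2+20\sqrt3+12\sqrt5+12\sqrt{5+2\sqrt5}$ |
| $8$ | $240$ | $E_8$ roots | $58+126\sqrt2+56\sqrt3$ |
| $24$ | $196560$ | Leech minimal vectors | $4602+93150\sqrt2+4600\sqrt3+23552(\sqrt6+\sqrt{10})$ |

For $d=3$, the first row gives $12(1+\sqrt2)$, and Theorem 1.3 gives $q\approx0.572$ and $\max F_5\approx14.5916$. Both agree with the values predicted in [12].

## 7 Conclusion

For $d\ge3$ and $N\ge d+1$, the Levenshtein-type bound for distance sums holds under a second-moment constraint alone. It bounds the angular energy of arbitrary configurations and determines the maximum whenever a sharp code exists. The maxima for 120 points in $\mathbb R^4$ and for $d+2$ points in $\mathbb R^d$, $d\ge2$, are also determined.

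For eight points in $\mathbb R^3$, no configuration exceeds Zhao's best antiprism by as much as $0.064$. Whether that antiprism is the global maximizer is not decided here. Theorem 1.3 shows that a proof cannot simply assume that maximizers lie on a sphere.

## 8 Disclosure

This manuscript was produced by an AI system and has not been independently reviewed. Its new arguments use no machine computation. Theorem 1.2 relies on the published 600-cell polynomials of [4].
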